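\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage[onehalfspacing]{setspace}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bz}{\boldsymbol{0}}

\begin{document}

\title{A Short Proof of Stability for Learning in Queueing Systems with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the queueing game of Baudin, Scarsini, and Venel, in which players repeatedly choose when to submit their jobs, and jobs that miss a deadline are penalized and carried over. Their main theorem says that the number of jobs is almost surely bounded if the players use multi-level exponential weights and the penalty grows fast enough. We give a short, self-contained proof. A single telescoping sum shows that players with many jobs delay them only finitely often, and stability follows by the pigeonhole principle. The proof needs no reinforced random walks. It also covers smaller penalties and the critical case, where arrivals equal capacity. We add a short proof of their stability theorem for myopic players.
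\end{abstract}

\section{Introduction}

When the users of a queue pursue their own interests, congestion depends on incentives as well as on capacity. This point of view originates with \citet{Naor}, whose customers decide whether to join. In the work of \citet{GH} they also decide when to arrive.

If the interaction is repeated and unserved jobs stay in the system, today's choices change tomorrow's game. \citet{GT} asked, in a routing model, whether learning agents keep such a system stable.

\citet{BSV}, henceforth BSV, studied this question for a single server with a deadline. In every period each of $I$ players receives a job, the server can complete $L$ jobs, and a late job costs its owner $C_k$, where $k$ is the number of jobs present. Each player runs one copy of the exponential weight algorithm for each size of her backlog. The main result of BSV, their Theorem~15, is that the number of jobs is then almost surely bounded, provided that $I<L$ and $C_k>4kL$ for all $k$.

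\subsection{Our contribution}

We give a simpler proof of this theorem. The only earlier proof that we know is the original one, which has four lemmas. The first shows that submitting at time $0$ is dominant for a player with many jobs. The second bounds the probability of this action in terms of the number of past visits to the current backlog size. The third controls the initial weights by induction on that size. The fourth is a boundedness criterion for reinforced random walks, proved through an enlarged state space and infinite products. It is applied to a process that encodes the largest backlog and its owner.

We keep the first step and prove it by one estimate. We replace the other three lemmas by the following observation. Add up, over all copies of the algorithm attached to large backlogs, the odds against playing $0$. Using a copy divides its odds by at least three and duplicates it at most once. Hence the sum drops by at least a third of the probability of not playing $0$. Since the sum is nonnegative, these probabilities are summable. There are no visits to count and no random walk to analyze.

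The argument works without change under the weaker hypotheses
\[
I\le L \qquad\text{and}\qquad \liminf_{k\to\infty} C_k/k>1.
\]
So that both stability theorems of BSV are covered, we also give a short proof of their Theorem~12, on myopic players.

\subsection{Related literature}

The model and the algorithm are due to \citet{BSV}. So are three ideas that we use for learning players: action $0$ is dominant at large backlogs, dominance shrinks the relative weight of the other actions, and one player with a large backlog who plays $0$ stops the system from growing. For myopic players we follow their idea of adding up the gains from deviating to $0$, and we simplify the estimate of this sum. BSV trace their stage game to the bottleneck models of \citet{Vickrey} and \citet{RST}.

Our tools are classical. Sums of weights serve as potentials in the analysis of \citet{LW}. The extinction of dominated actions under exponential learning in a fixed game is well known; see \citet{MS} and the references there. Passing from summable conditional probabilities to finitely many occurrences is the easy half of L\'evy's Borel--Cantelli lemma \citep[Theorem~12.15]{Williams}, and we prove the case that we need. \citet{DGR} use L\'evy's lemma, as well as geometrically decaying probabilities of deviation, to study exponential weights with constant learning rates in a fixed finite game. What we add is a potential that handles infinitely many copies of the algorithm at once, in whatever order they are visited.

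Following \citet{GT}, stability under learning has been studied by \citet{SBP}, \citet{Abel}, and \citet{PT}, among others. In these papers the agents choose a server, and stability is measured by moments or growth rates of the backlog. We do not use their results.

\subsection{Outline}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:myopic} treats myopic players. Section~\ref{sec:learning} proves the main theorem and does not depend on Section~\ref{sec:myopic}.

\section{The model}
\label{sec:model}

There are $I$ players, and each period $t=1,2,\dots$ lasts $L$ units of time. In period $t$ player $i$ holds $k_t^i\ge1$ jobs, with $k_1^i=1$. The state is $\bk_t=(k_t^i)_i$, and the total number of jobs is $k_t=\sum_i k_t^i$.

Player $i$ picks a time $a_t^i\in A\coloneqq\{0,\dots,L-1\}$ at which all her jobs enter the queue. The server works whenever a job is waiting and needs one unit of time per job. It serves jobs in order of entry, and orders simultaneous jobs uniformly at random. A job is \emph{on time} if it is completed by time $L$, and \emph{late} otherwise. In the next period each player holds her late jobs and one new job. In particular, $k_{t+1}^i\le k_t^i+1$.

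Fix a state $\bk$ with $k$ jobs in total. Let $s^i(\ba)$ be the expected number of player $i$'s jobs that are on time under the action profile $\ba$. Her cost is
\[
c^i_{\bk}(\ba)=k^i(L-a^i)+C_k\bigl(k^i-s^i(\ba)\bigr),
\]
where $C_k$ is the penalty per late job. A strategy assigns a mixed action to each history $h_t=(\bk_1,\ba_1,\dots,\ba_{t-1},\bk_t)$.

\begin{definition}[Stability]
A strategy profile is \emph{stable} if $\sup_t k_t<\infty$ almost surely.
\end{definition}

We keep the standing assumptions of BSV.

\begin{assumption}
\label{as:standing}
The number of players satisfies $3\le I\le L$.
\end{assumption}

Three facts are immediate from the rules. First, the gain of player $i$ from switching to action $0$ is
\begin{equation}
\label{eq:gain}
g^i(\ba)\coloneqq c^i_{\bk}(\ba)-c^i_{\bk}(0,\ba^{-i})
=C_k\bigl(s^i(0,\ba^{-i})-s^i(\ba)\bigr)-k^ia^i.
\end{equation}
Second, if the other players submit $m$ jobs at time $0$, then uniform tie-breaking gives
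\begin{equation}
\label{eq:zero}
s^i(0,\ba^{-i})=k^i\min\Bigl\{1,\frac{L}{k^i+m}\Bigr\}.
\end{equation}
Third, exactly $I\le L$ jobs arrive in each period, so
\begin{equation}
\label{eq:flow}
k_{t+1}\le
\begin{cases}
k_t & \text{if at least $L$ jobs enter at time $0$ of period $t$,}\\
k_t+I & \text{in any case.}
\end{cases}
\end{equation}

\section{Myopic strategic players}
\label{sec:myopic}

In this section the players may correlate their actions, and they care only about the current period.

\begin{definition}[Myopic CCE]
A \emph{myopic coarse correlated equilibrium} (CCE) assigns to each history, with current state $\bk$, a distribution of $\ba$ such that $\mathbb E[c^i_{\bk}(\ba)]\le\mathbb E[c^i_{\bk}(b,\ba^{-i})]$ for every player $i$ and every $b\in A$.
\end{definition}

Playing a Nash equilibrium of the stage game in every period is a special case.

\begin{theorem}[Stability for myopic players; BSV, Theorem~12]
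\label{thm:myopic}
If $\inf_k C_k>(L+I)^2L$, then every myopic CCE is stable.
\end{theorem}

\begin{proof}
Consider a state with $L<k\le L+I$, so that $k\le 2L$ and $C_k>k^2L$. Let $\ba$ be a profile in which some player $j$ does not play $0$. By \eqref{eq:zero}, $s^j(0,\ba^{-j})\ge k^jL/k$. For $i\ne j$ we have $k^i+m\le k-1$ in \eqref{eq:zero}, so
\[
s^i(0,\ba^{-i})\ge \frac{k^iL}{k-1}\ge \frac{k^iL}{k}+\frac{L}{k^2}.
\]
There are at least two such players $i$, hence $\sum_i s^i(0,\ba^{-i})\ge L+2L/k^2$. Since $\sum_i s^i(\ba)\le L$, \eqref{eq:gain} yields
\[
\sum_i g^i(\ba)\ge \frac{2LC_k}{k^2}-kL>2L^2-kL\ge0.
\]
This sum vanishes at $\ba=\bz$, and its expectation under a CCE is nonpositive. Therefore all players play $0$ almost surely whenever $L<k_t\le L+I$. As $k_1=I$, \eqref{eq:flow} and induction give $k_t\le L+I$ for all $t$, almost surely.
\end{proof}

\section{Learning players}
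\label{sec:learning}

\paragraph{Multi-level exponential weight algorithm (MLEWA)}
The \emph{level} of a player is the number of jobs she holds. Player $i$ stores a vector of positive weights $w^i_{t,n}=(w^i_{t,n}(b))_{b\in A}$ for every level $n$ that she has visited up to and including period $t$. The initial vector $w^i_{1,1}$ is arbitrary, and $\eta>0$ is a fixed learning rate. In period $t$, at level $n=k_t^i$, she proceeds as follows.
\begin{enumerate}
\item She draws $a_t^i$, independently of the others, with probabilities proportional to $w^i_{t,n}$.
\item She leaves the other levels unchanged and sets
\begin{equation}
\label{eq:update}
w^i_{t+1,n}(b)=w^i_{t,n}(b)\exp\bigl(-\eta\,c^i_{\bk_t}(b,\ba_t^{-i})\bigr)\qquad\text{for all } b\in A.
\end{equation}
\item If she has never visited her next level $k^i_{t+1}$, she initializes it with a copy of the updated vector $w^i_{t+1,n}$.
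\end{enumerate}
All weights in period $t$ are determined by $h_t$.

\begin{theorem}[Stability for learning players]
\label{thm:main}
If $I\le L$ and $\liminf_{k\to\infty}C_k/k>1$, then the profile in which all players use MLEWA is stable. In particular, it is stable if $I<L$ and $C_k>4kL$ for all $k$.
\end{theorem}

The last sentence is Theorem~15 of BSV. The proof uses two lemmas, both under the hypotheses of Theorem~\ref{thm:main}. The first concerns the stage game, and the second the weights of a single player.

\subsection{Action \texorpdfstring{$0$}{0} is dominant at high levels}

\begin{lemma}[Domination with a margin]
\label{lem:dom}
There is an integer $N\ge L$ such that $e^{-\eta g^i(\ba)}\le 1/3$ for every player $i$, every state with $k^i\ge N$, and every profile with $a^i\ne0$.
\end{lemma}

\begin{proof}
Choose $\gamma>1$ and $N\ge L^2$ such that $C_k\ge\gamma k$ for all $k\ge N$. Write $n=k^i\ge N$, $b=a^i\ge1$, and $s=s^i(\ba)$. Let $m$ be the number of jobs that enter at time $0$ under $\ba$.

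Player $i$'s jobs enter at time $b$, so $s\le L-b$. They also wait behind those $m$ jobs, so $s=0$ unless $m<L$. Hence $ms\le L^2$. Using \eqref{eq:zero}, $bn\ge L^2$, and $n+m\le k$, we get
\[
s^i(0,\ba^{-i})-s=\frac{(L-s)n-ms}{n+m}\ge\frac{bn-L^2}{k}\ge0.
\]
By \eqref{eq:gain},
\[
g^i(\ba)\ge\gamma(bn-L^2)-bn\ge(\gamma-1)N-\gamma L^2,
\]
which exceeds $(\log 3)/\eta$ once $N$ is large enough.
\end{proof}

\subsection{Mistakes eventually stop}

Fix $N$ as in Lemma~\ref{lem:dom}. Call player $i$ \emph{heavy} in period $t$ if $k^i_t\ge N$. She makes a \emph{mistake} if she is heavy and does not play $0$.

\begin{lemma}[Finitely many mistakes]
\label{lem:mistakes}
A player who uses MLEWA almost surely makes finitely many mistakes.
\end{lemma}

\begin{proof}
Define the \emph{odds} of a weight vector $w$ as $\sum_{b\ne0}w(b)/w(0)$. Let $r_t$ be the odds of the vector that the player uses in period $t$ if she is heavy, and let $r_t=0$ otherwise. Given $h_t$, she makes a mistake with probability $r_t/(1+r_t)\le r_t$.

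Let $\tau$ be the first period in which she is heavy; if there is none, she makes no mistakes. Her level rises by at most one per period, so it equals $N$ in period $\tau$. For $t\ge\tau$, let $\Phi_t$ be the sum of the odds of the finitely many vectors that she stores in period $t$ at levels $n\ge N$. We claim that
\begin{equation}
\label{eq:potential}
\Phi_{t+1}\le\Phi_t-r_t/3.
\end{equation}
If she is not heavy in period $t$, then no level $n\ge N$ is updated. None is created either, because her next level is at most $N$ and level $N$ already exists. So $\Phi_{t+1}=\Phi_t$ and $r_t=0$.

If she is heavy, then \eqref{eq:update} multiplies each ratio $w(b)/w(0)$, $b\ne0$, of the current vector by $\exp(-\eta g^i(b,\ba_t^{-i}))$, which is at most $1/3$ by Lemma~\ref{lem:dom}. The updated vector is copied at most once. Thus the term $r_t$ of $\Phi_t$ is replaced by at most two terms, each at most $r_t/3$. This proves \eqref{eq:potential}.

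Since $\Phi_t\ge0$, summing \eqref{eq:potential} gives $\sum_{t\ge\tau}r_t\le3\Phi_\tau$ along every play. Now condition on any one of the countably many possible histories $h_\tau$. Then $\Phi_\tau$ is a finite constant, and the expected number of mistakes is at most
\[
\mathbb E\Bigl[\,\sum_{t\ge\tau}r_t\Bigm| h_\tau\Bigr]\le3\Phi_\tau<\infty.
\]
So the number of mistakes is almost surely finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mistakes}, almost surely there is a period $T$ from which on nobody makes a mistake. Let $t\ge T$. If $k_t\ge NI$, then some player is heavy. She submits at least $N\ge L$ jobs at time $0$, so $k_{t+1}\le k_t$ by \eqref{eq:flow}. If $k_t<NI$, then $k_{t+1}<(N+1)I$. Hence $k_t\le\max\{k_T,(N+1)I\}$ for all $t\ge T$.
\end{proof}

\begin{remark}
If $I<L$, then $k_t$ strictly decreases whenever $t\ge T$ and $k_t\ge NI$. So the long-run bound is deterministic: $\limsup_t k_t\le(N+1)I$ almost surely.
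\end{remark}

\section{Conclusions}

Stability under MLEWA reduces to one inequality for the stage game and one telescoping sum for each player. We close with two comments on the reach of this argument.

\paragraph{Other algorithms}
The proof of Lemma~\ref{lem:mistakes} uses the exponential form of \eqref{eq:update} only to divide the odds by three at high levels. Any other update rule with this property can replace it. In particular, the players may have different learning rates.

\paragraph{Size of the penalty}
The constant $1$ in the condition $\liminf_k C_k/k>1$ cannot be lowered in Lemma~\ref{lem:dom}. Indeed, suppose that $k^i\ge L$ and $a^i=1$, while every other player holds one job and plays $L-1$. Then $g^i(\ba)=C_k-k+I-1$, which is negative for large $k$ if $C_k=\gamma k$ with $\gamma<1$. This is a limit of the domination argument and does not by itself imply instability. BSV conjecture that a constant penalty does not ensure stability under learning. We have not addressed that question here.

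\begin{thebibliography}{}

\bibitem[Abel et~al., 2025]{Abel}
Abel, A., Kolumbus, Y., Martin Duque, J., Palma Foster, C., and Tardos, \'E. (2025).
\newblock Learning in strategic queuing systems with small buffers.
\newblock arXiv:2502.08898.

\bibitem[Baudin et~al., 2023]{BSV}
Baudin, L., Scarsini, M., and Venel, X. (2023).
\newblock Strategic behavior and no-regret learning in queueing systems.
\newblock arXiv:2302.03614.

\bibitem[D'Andrea et~al., 2024]{DGR}
D'Andrea, M., Gensbittel, F., and Renault, J. (2024).
\newblock Games played by exponential weights algorithms.
\newblock arXiv:2407.06676.

\bibitem[Gaitonde and Tardos, 2020]{GT}
Gaitonde, J. and Tardos, \'E. (2020).
\newblock Stability and learning in strategic queuing systems.
\newblock In {\em Proceedings of the 21st ACM Conference on Economics and Computation}, pages 319--347.

\bibitem[Glazer and Hassin, 1983]{GH}
Glazer, A. and Hassin, R. (1983).
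\newblock {$?/M/1$}: on the equilibrium distribution of customer arrivals.
\newblock {\em European J. Oper. Res.}, 13(2):146--150.

\bibitem[Littlestone and Warmuth, 1994]{LW}
Littlestone, N. and Warmuth, M.~K. (1994).
\newblock The weighted majority algorithm.
\newblock {\em Inform. and Comput.}, 108(2):212--261.

\bibitem[Mertikopoulos and Sandholm, 2016]{MS}
Mertikopoulos, P. and Sandholm, W.~H. (2016).
\newblock Learning in games via reinforcement and regularization.
\newblock {\em Math. Oper. Res.}, 41(4):1297--1324.

\bibitem[Naor, 1969]{Naor}
Naor, P. (1969).
\newblock The regulation of queue size by levying tolls.
\newblock {\em Econometrica}, 37(1):15--24.

\bibitem[Palma~Foster and Tardos, 2026]{PT}
Palma Foster, C. and Tardos, \'E. (2026).
\newblock Learning in strategic queuing with geometric recharge: from bandits to systems.
\newblock arXiv:2610.19179.

\bibitem[Rivera et~al., 2018]{RST}
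Rivera, T., Scarsini, M., and Tomala, T. (2018).
\newblock Efficiency of correlation in a bottleneck game.
\newblock SSRN 3219767.

\bibitem[Sentenac et~al., 2021]{SBP}
Sentenac, F., Boursier, E., and Perchet, V. (2021).
\newblock Decentralized learning in online queuing systems.
\newblock {\em Advances in Neural Information Processing Systems}, 34:18501--18512.

\bibitem[Vickrey, 1969]{Vickrey}
Vickrey, W.~S. (1969).
\newblock Congestion theory and transport investment.
\newblock {\em Amer. Econ. Rev.}, 59(2):251--260.

\bibitem[Williams, 1991]{Williams}
Williams, D. (1991).
\newblock {\em Probability with Martingales}.
\newblock Cambridge University Press, Cambridge, UK.

\end{thebibliography}

\end{document}
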